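# CONDITIONAL QUANTILES UNDER LEFT TRUNCATION WHEN PART OF THE POPULATION IS NEVER OBSERVED: GAUSSIAN FUNCTIONAL REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response $Y$ and a Hilbert-valued covariate $X$ are recorded only when $Y\ge T$, where $T$ is independent of $(X,Y)$. The usual theory requires the support of $T$ to start no later than that of $Y$. We study what can be recovered when this holds only on an unknown set of covariate values and $X$ is Gaussian with unknown mean and covariance. Fix a landmark that $T$ precedes and $Y$ exceeds with positive probability. Suppose that at least a fraction $\eta>0$ of the individuals who pass it have covariate values for which passing is certain. We estimate the conditional distribution function on a bounded window above the landmark, and the conditional quantile clipped to this window. We assume a $\beta$-Hölder condition, linear growth at the quantile, and covariance eigenvalues at most $j^{-a}$. If $\eta>1/2$, the minimax $L^2$ rate is the complete-data rate $(\log n)^{-\beta(a+1)/2}$. If $\eta\le1/2$, a list of $\lfloor1/\eta\rfloor$ estimators attains this rate and no shorter list is uniformly consistent. If, in the latter case, the conditional probability of passing is bounded below, a single estimator suffices, and the minimax rate is the slower of the complete-data rate and $(\log n)^{-1/2}$. The estimators use the constants of the model and an exhaustive search.

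**Keywords:** conditional quantile, functional variables, Gaussian measure, identifiability, minimax rate, truncated data.

**Mathematics Subject Classification:** 62G05, 62G08, 62G20, 62N01, 62R10.

## 1. INTRODUCTION

Let $\mathcal S$ be a separable infinite-dimensional Hilbert space and let $(X,Y)$ take values in $\mathcal S\times\mathbb R$. Write $\mu$ for the law of $X$ and, for $p\in(0,1)$,
$$F(y|x)=\mathbb P(Y\le y\,|\,X=x),\qquad \zeta_p(x)=\inf\{y:F(y|x)\ge p\}.$$
A variable $T$ with distribution function $G$ is independent of $(X,Y)$. The data are $n$ independent triples drawn from the law of $(X,Y,T)$ given $Y\ge T$. The symbols $\mathbb P,\mathbb E$ refer to the population, and $\mathbf E$ to the observed sample.

Helal and Ould Saïd [9] estimate $F(y|x)$ and $\zeta_p(x)$ for functional regressors by a kernel method with Lynden-Bell weights [17]; vector regressors are treated in [14]. They assume $a_G<a_F$, where $a_G$ and $a_F$ are the left endpoints of the supports of $T$ and $Y$. The condition $a_G\le a_F$ goes back to Woodroofe [24], and work on covariate-dependent truncation also relies on overlap conditions [23]. Yet it fails in standard applications. In the retirement house example of [9, 10], nobody enters before a certain age, so people who die earlier can never be sampled. The customary remedy is to condition on survival to that age, which changes every conditional quantile by an unknown amount depending on $x$.

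The starting point of this paper is an observation in [9, Remark 7.2]: truncation removes the curve together with the response. The unseen individuals therefore leave a deficit in the distribution of the observed curves. We ask when this deficit can be measured from the truncated sample alone, if the curves are Gaussian, as in the main example of [9], but with unknown mean and covariance. We give identification conditions and matching upper and lower risk bounds. In particular, if the support condition holds on an unknown set containing more than half of the curves that pass a landmark, quantiles above the landmark can be estimated at the complete-data rate. The threshold one half is exact.

The closest earlier results are the following.

- Lewbel and Linton [15] identify a truncated regression through an additive error independent of the covariate. We assume no such structure.
- A supplementary sample from $\mu$ identifies selection probabilities up to a factor [4, 12]. Our normalization of that factor is of the type used in [4], but we have no supplementary sample.
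- In [11, 13] a Gaussian law on $\mathbb R^d$ is learned from its restriction to an unknown set. There the selection probability is $0$ or $1$, which corresponds to $\eta=1$, and the ambiguity studied here does not arise. We take from this literature the use of polynomial anti-concentration [6].
- Ma et al. [18] found the rate $(\log n)^{-1/2}$ for a Gaussian mean under a selection probability bounded below; see [8, 22] for $\mathbb R^d$. These papers estimate finite-dimensional parameters. We need the selection function itself, with an unknown covariance operator, and hence a dimension-free bound in Hellinger distance.
- For complete data, integrated risk in infinite dimension is studied in [1, 2], and sharp rates for Lipschitz maps are given in [16]. We claim no novelty for the complete-data term in our bounds, though we prove what we need about it.

Section 2 describes the identification problem and Section 3 defines the estimators. Section 4 states the assumptions and theorems, which are discussed in Section 5 and applied in Section 6. All proofs are in Section 7.

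## 2. BACKGROUND FOR TRUNCATION MODELS

After an affine change of the time axis, the landmark is $0$, with $G(0)>0$, and the window of interest is $[0,1]$. The target quantile is
$$q_p(x)=\min\{1,\max\{0,\zeta_p(x)\}\}.$$
Clipping from below is unavoidable: when $a_G=0$, the position of the mass of $Y$ on $(-\infty,0)$ has no effect on the data.

Put
$$s(x)=1-F(0|x),\qquad \pi=\mathbb P(Y>0).$$
Let $\nu$ be the law of $(X,Y)$ given $Y>0$, with first marginal $\nu^X$. By independence, the observations with $T\le0<Y$ form a sample from $\nu$. For $y\ge0$,
$$(1-F(y|x))\,\mu(dx)=\pi\,\nu(dx\times(y,\infty)),\qquad\text{and in particular}\quad s\mu=\pi\nu^X. \tag{2.1}$$
Thus $F(y|\cdot)$ for $y\ge 0$, and $q_p$, are determined by $\nu$ and the pair $(\mu,\pi)$. Conversely, every probability $\mu$ and number $\pi>0$ with $\pi\nu^X\le\mu$ arise from a population, obtained by giving negative responses to the remaining mass. We call such a pair a *solution* for $\nu$.

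If $\mu$ is unrestricted, every measurable $s\le 1$ that is bounded away from zero comes from a solution: take $\mu$ proportional to $\nu^X/s$. Some information on $\mu$ is therefore necessary. A ratio of local sums, such as the estimator of [9], cancels $\mu$ and cannot use that information.

## 3. QUANTILE AND DISTRIBUTION FUNCTION ESTIMATORS

The construction refers to the models $\mathcal P,\mathcal P^+$ and the constants of Section 4. The finite families $\mathcal H,\mathcal C$ and the constants $C_1,C_2$ are supplied by Lemmas 7.3, 7.5 and 7.6. We write $d_V$ for total variation distance and $d_H(\gamma,\gamma')=\|\sqrt\gamma-\sqrt{\gamma'}\|_2$ for Hellinger distance, identifying laws on $\mathbb R^k$ with their densities. Set
$$r_n=(\log n)^{-\beta(a+1)/2},\qquad m=\lfloor\sqrt n\rfloor,\qquad k=\lceil m^{1/20}\rceil .$$

*Step 1 (landmark sample).* Keep the first $2m$ observations with $T\le0<Y$.

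*Step 2 (projection).* Use the first $m$ of them. From a fixed dense sequence of orthonormal $k$-tuples, take the first $e=(e_1,\dots,e_k)$ for which $m^{-1}\sum_{i,j}\langle X_i,e_j\rangle^2$ is within $1/m$ of its supremum. With an independent $\xi\sim\mathcal N(0,I_k)$, define
$$Z=Z(X,\xi)=(\langle X,e_j\rangle)_{j\le k}+k^{-a/2}\xi .$$
Let $\nu_m$ be the empirical law of the pairs $(Z_i,Y_i)$ formed from the other $m$ observations. For a population $P$, let $\gamma$ be the law of $Z$, and let $\nu^Z$ be its law given $Y>0$. Primes and other marks on $P$ carry over to these objects.

*Step 3 (recovery of the design).* The family $\mathcal C$ is a finite set of candidate populations from the model. As in [25], accept $P^\circ\in\mathcal C$ if
$$|\nu^{\circ Z}(B)-\nu_m(Z\in B)|\le C_1r_n+m^{-1/4} \tag{3.1}$$
for all sets $B=\{\nu'^Z>\nu''^Z\}$ with $P',P''\in\mathcal C$. Then proceed according to the model.

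(a) In the model $\mathcal P$, retain a maximal family of accepted candidates whose laws $\gamma$ are pairwise more than $C_2(r_n+\varepsilon)$ apart in $d_H$.

(b) In the model $\mathcal P^+$, put $K=2/(s_0\pi_0)$. Retain one accepted candidate which also satisfies
$$s_0\gamma^\circ(D)-2m^{-1/4}\le\nu_m(Z\in D)\le\pi_0^{-1}\gamma^\circ(D)+2m^{-1/4} \tag{3.2}$$
for all sets $D=\{\gamma'>K\gamma''\}$ with $P',P''\in\mathcal C$.

*Step 4 (estimation).* For each retained $\widehat P$, let $\widehat g$ minimize
$$\widehat M(g)=\int\Phi(g)\,d\widehat\gamma-\widehat\pi\int\Psi(g(z),v)\,\nu_m(dz,dv) \tag{3.3}$$
over the functions of $\mathcal H$ clipped to $[0,1]$. Here
$$\begin{aligned}
&\Phi(t)=(1-p)t,&&\Psi(t,v)=\min(t,v)&&\text{to estimate }q_p,\\
&\Phi(t)=t^2,&&\Psi(t,v)=2t\mathbf 1_{\{v>y\}}&&\text{to estimate }1-F(y|\cdot).
\end{aligned}$$
The estimate at $x$ is the average of $\widehat g(Z(x,\xi))$ over $\xi$. If a step cannot be carried out, the estimate is $0$.

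The quantile criterion is Powell's censored check loss [21], with the fitted Gaussian law standing in for the missing covariates. Version (a) produces a list of estimators, in the sense of [7], and version (b) produces one.

## 4. ASSUMPTIONS AND MAIN RESULTS

Fix $a>1$, $\beta\in(0,1]$, $L\ge2$, $0<f_0\le\min(p,1-p)$, $\pi_0,s_0\in(0,1)$, $\eta\in(0,1]$ and $\varepsilon\in[0,1/2]$.

**(A1)** $\mu$ is Gaussian, $\|\mathbb EX\|\le1$, and the ordered eigenvalues of its covariance satisfy $\lambda_j\le j^{-a}$.

**(A2)** For all $x,x'\in\mathcal S$ and $y,y'\in[0,1]$:

- (i) $|F(y|x)-F(y'|x')|\le L(\|x-x'\|^\beta+|y-y'|)$;
- (ii) $|F(y|x)-p|\ge f_0|y-q_p(x)|$.

**(A3)** $\pi\ge\pi_0$ and $\mathbb P\big(F(0|X)\le\varepsilon\,\big|\,Y>0\big)\ge\eta$.

**(A4)** $s(x)\ge s_0$ for all $x\in\mathcal S$.

**(A5)** $G(0)\ge n^{-1/3}$.

Let $\mathcal P$ be the set of populations satisfying (A1)–(A3), and $\mathcal P^+$ the subset that also satisfies (A4). Put $J=\lfloor1/\eta\rfloor$ and write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The constants $C$ and $n_0$ depend only on $a,\beta,L,f_0,p,\pi_0,s_0,\eta$. They do not depend on $\varepsilon$ or $G$.

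The first theorem needs no smoothness and no bound on the eigenvalues.

**Theorem 4.1.** *Fix $\nu$ and consider its solutions $(\mu,\pi)$ with $\mu$ Gaussian.*

*(i) At most $J$ of them satisfy $\nu^X\{F(0|\cdot)=0\}\ge\eta$, and this bound is attained for some $\nu$.*

*(ii) All those with $\operatorname{ess\,inf}_\mu s>0$ have the same $\mu$. At most one of these satisfies $\operatorname{ess\,inf}_\mu F(0|\cdot)=0$.*

**Theorem 4.2.** *Let $\theta$ be $q_p$, or $F(y|\cdot)$ for a fixed $y\in[0,1]$. Assume* (A5) *and $n\ge n_0$.*

*(i) Version* (a) *returns at most $J$ estimators $\widehat\theta_j$, and*
$$\sup_{P\in\mathcal P}\mathbf E\min_j\|\widehat\theta_j-\theta\|_\mu^2\le C(r_n+\varepsilon)^2 .$$

*(ii) The estimator $\widehat\theta$ of version* (b) *satisfies*
$$\sup_{P\in\mathcal P^+}\mathbf E\|\widehat\theta-\theta\|_\mu^2\le C\Big(r_n+\varepsilon+\frac1{\sqrt{\log n}}\Big)^2 .$$

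**Theorem 4.3.** *Let $\theta$ be $q_p$ or $F(p|\cdot)$, let $n\ge n_0$, and let $G$ be any known distribution function satisfying* (A5).

*(i) Every estimator satisfies $\sup_{\mathcal P^+}\mathbf E\|\widehat\theta-\theta\|_\mu^2\ge C^{-1}(r_n+\varepsilon)^2$. The bound $C^{-1}r_n^2$ also holds for untruncated data.*

*(ii) If $\eta\le1/2$, every estimator satisfies $\sup_{\mathcal P^+}\mathbf E\|\widehat\theta-\theta\|_\mu^2\ge(C\log n)^{-1}$.*

*(iii) If $\eta\le1/2$, every list of $J-1$ estimators satisfies $\sup_{\mathcal P}\mathbf E\min_j\|\widehat\theta_j-\theta\|_\mu^2\ge C^{-1}$.*

Since $J=1$ exactly when $\eta>1/2$, these bounds determine the minimax rate in every case.

**Corollary 4.4.** *Under* (A5), *the minimax risk $\inf_{\widehat q}\sup_P(\mathbf E\|\widehat q-q_p\|_\mu^2)^{1/2}$ has the following order, whether $G$ is known or not.*

| Model | $\eta>1/2$ | $0<\eta\le1/2$ |
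|---|---|---|
| $\mathcal P$ | $r_n+\varepsilon$ | $1$ |
| $\mathcal P^+$ | $r_n+\varepsilon$ | $r_n+\varepsilon+(\log n)^{-1/2}$ |

## 5. DISCUSSION OF THE ASSUMPTIONS

**Remark 5.1.** If $a_G<a_F$ and the landmark lies between them, (A3) holds with $\eta=1$ and $\varepsilon=0$. In general (A3) imposes the support condition, up to $\varepsilon$, only on a set of curves, and this set is unknown. Some such normalization is needed, because multiplying $s$ by a constant less than one leaves $\nu$ unchanged.

**Remark 5.2.** Assumption (A4) holds with $s_0=1-p$ whenever $\zeta_p(x)>0$ for all $x$, that is, whenever the quantile surface lies above the landmark. The two parts of Theorem 4.2 use Gaussianity differently. Part (i) compares Gaussian laws on a set of probability bounded below. Part (ii) compares their tails, as in [18], and so depends on the Gaussian form far from the mean.

**Remark 5.3.** Assumption (A1) replaces the small-ball hypotheses of [9]. The mean, eigenvalues and eigenfunctions are all unknown. Apart from (A5), nothing is required of $G$; in particular $T$ may be constant.

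**Remark 5.4.** The risk is integrated over a new curve, whereas [9] considers a supremum over a compact set. Our estimators search over very large finite families and are not adaptive. They establish what is statistically possible, and we report no simulations.

## 6. APPLICATIONS

### 6.1. COMPLETE DATA AND FINITE DIMENSION

By Theorem 4.3 (i), the rate $r_n$ cannot be improved even without truncation. So for $\eta>1/2$ and $\varepsilon=0$, never observing part of the population changes the minimax risk by at most a constant factor.

Now let $\eta\le1/2$, $\varepsilon=0$, and assume (A4). The same conclusion holds if and only if $\beta(a+1)\le1$. Otherwise the rate is $(\log n)^{-1/2}$. The proof of Theorem 4.3 (ii) uses a single coordinate, so this rate is then the same for one Gaussian covariate as for a whole curve.

For Brownian-type curves and Lipschitz dependence ($a=2$, $\beta=1$), the rates on the two sides of $\eta=1/2$ are $(\log n)^{-3/2}$ and $(\log n)^{-1/2}$. The second has the order of the small-ball rate for pointwise estimation from complete data [19].

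### 6.2. PREDICTION

Let $(X_{new},Y_{new})$ be drawn from the untruncated population. Given the data and $X_{new}$, the bound $Y_{new}\le\widehat q(X_{new})$ holds with probability $F(\widehat q(X_{new})|X_{new})$. If $0<\zeta_p\le1$ everywhere, then $F(q_p(x)|x)=p$. Assumption (A2) (i), Remark 5.2 and Theorem 4.2 then give the following.

**Corollary 6.1.** *Assume* (A1)–(A3) *with $\varepsilon=0$,* (A5), *and $0<\zeta_p(x)\le1$ for all $x$. For $n\ge n_0$, version* (b) *with $s_0=1-p$ satisfies*
$$\mathbf E\int\big(F(\widehat q(x)|x)-p\big)^2\mu(dx)\le C\Big(r_n^2+\frac1{\log n}\Big).$$
*If $\eta>1/2$, version* (a) *satisfies the same bound without the term $1/\log n$.*

## 7. AUXILIARY RESULTS AND PROOFS

Throughout, $n$ is large, $r=r_n$, and $C$ may change from one occurrence to the next. Every fixed negative power of $m$ is eventually smaller than $r^2$. We use $d_V\le d_H\le\sqrt{2d_V}$.

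*Proof of Theorem 4.1.* (i) Take two solutions and put $A=\{s=1\}$ and $A'=\{s'=1\}$. Suppose that $\nu^X(A\cap A')>0$. By (2.1), $\mu/\pi=\mu'/\pi'$ on $A\cap A'$, so $\mu$ and $\mu'$ are not mutually singular. By the Feldman–Hájek theorem [5, Sections 2.7 and 6.4] they are equivalent, and
$$\log\frac{d\mu'}{d\mu}=\text{const}+\sum_j\big(b_j\xi_j+c_j(\xi_j^2-1)\big),$$
where the $\xi_j$ are independent standard normal variables under $\mu$. This sum has no atom unless all its coefficients vanish. It is constant on $A\cap A'$, so $\mu=\mu'$, and then $\pi=\pi'$.

The sets $A$ of distinct solutions are thus $\nu^X$-almost disjoint, which gives the bound $J$. Attainment is trivial for $J=1$. For $J\ge2$, an example is constructed in the proof of Theorem 4.3 (iii).

(ii) Both $\mu$ and $\mu'$ lie between positive multiples of $\nu^X$. Hence the laws of $\langle X,x\rangle$ under $\mu$ and $\mu'$ are normal laws that lie within constant factors of each other. They must coincide, for every $x$, and so $\mu=\mu'$. Finally, $s=\pi\,d\nu^X/d\mu$, so the condition $\operatorname{ess\,sup}s=1$ determines $\pi$. □

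The next two lemmas make these arguments quantitative, with constants free of the dimension.

**Lemma 7.1.** *Let $W$ be a Gaussian vector in a Hilbert space, not necessarily centred, with $E\|W\|^2=v^2>0$. Then $P(\|W\|\le\rho v)\le2\rho$ for all $\rho>0$.*

*Proof of Lemma 7.1.* Take $v=1$. Let $v_j$ and $m_j$ be the variances and means in an eigenbasis, and let $V=\sum v_j$. Using $e^{-x}\le(1+2x)^{-1/2}$ for $x\ge0$,
$$Ee^{-t\|W\|^2}=\prod_j\frac{e^{-tm_j^2/(1+2tv_j)}}{\sqrt{1+2tv_j}}\le\frac{e^{-t(1-V)/(1+2tV)}}{\sqrt{1+2tV}}\le\frac1{\sqrt{1+2t}}.$$
Markov's inequality with $t=1/(2\rho^2)$ gives the bound $\sqrt e\,\rho$. □

**Lemma 7.2.** *Let $\gamma,\gamma'$ be nondegenerate Gaussian laws on $\mathbb R^k$, let $Q=\log(\gamma'/\gamma)$ and let $t>0$. There is an absolute constant $C$ such that:*

*(i) if $\gamma(|Q-t_0|\le t)\ge\kappa>0$ for some real $t_0$, then $d_H(\gamma,\gamma')\le Ct/\kappa^4$;*

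*(ii) if $\gamma(|Q|>t)\le\delta\le1/8$, then $d_H(\gamma,\gamma')\le Ct/\sqrt{\log(1/\delta)}$.*

*Proof of Lemma 7.2.* Choose affine coordinates in which $\gamma$ is standard normal and $Q-EQ=\sum_j(b_j\xi_j+c_j(\xi_j^2-1))$. The variance of $Q$ is $\sigma^2=\sum_j(b_j^2+2c_j^2)$.

If $\sigma\le1/4$, then $|c_j|\le1/4$. Since $Ee^Q=1$ and $d_H^2$ is at most the Kullback–Leibler divergence,
$$d_H^2\le-EQ=\sum_j\Big(\frac{b_j^2}{2(1-2c_j)}-c_j-\frac12\log(1-2c_j)\Big)\le\sigma^2 .$$
As $d_H\le\sqrt2$, we have $d_H\le6\sigma$ in all cases. It remains to bound $\sigma$, which we may assume positive.

Let $U,V$ be independent standard normal vectors. Then so are $(U\pm V)/\sqrt2$. Because $Q$ is quadratic,
$$\Delta:=Q\Big(\frac{U+V}{\sqrt2}\Big)-Q\Big(\frac{U-V}{\sqrt2}\Big)=\langle W,V\rangle,\qquad W=\sqrt2\,\nabla Q(U/\sqrt2).$$
The vector $W$ is Gaussian and independent of $V$, and $E|W|^2=E\Delta^2=2\sigma^2$. So $\Delta$ has the law of $|W|N$, with $N$ an independent standard normal variable.

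In case (i), Lemma 7.1 gives, for every $\rho>0$,
$$\kappa^2\le P(|\Delta|\le2t)\le2\rho+\frac{2t}{\rho\sigma}.$$
Taking $\rho=\kappa^2/4$ yields $\sigma\le16t/\kappa^4$.

In case (ii), Lemma 7.1 with $\rho=1/4$ gives
$$2\delta\ge P(|\Delta|>2t)\ge\tfrac12P(|N|>6t/\sigma).$$
Since $4\delta\le1/2$, the lower bound for the normal tail yields $t/\sigma\ge C^{-1}\sqrt{\log(1/\delta)}$. □

Let $\mathcal G$ be the set of Gaussian laws on $\mathbb R^k$ with mean of norm at most $1$ and ordered covariance eigenvalues $k^{-a}\le v_j\le2j^{-a}$. By (A1) and the min-max principle, the law $\gamma$ of $Z$ lies in $\mathcal G$ for every $e$. Put $L_0=2L+L/f_0$. The next lemma uses weighted Hermite approximation, as in [1, 16].

**Lemma 7.3.** *There are a finite $1/m$-net $\mathcal G_0$ of $(\mathcal G,d_V)$ and a finite family $\mathcal H$ of functions $\mathbb R^k\to[-1,2]$, each of cardinality at most $\exp(m^{1/8})$, with the following property. If $\gamma\in\mathcal G$ and $f:\mathbb R^k\to[-1,2]$ is $\beta$-Hölder with constant $L_0$, then $\min_{h\in\mathcal H}\|f-h\|_\gamma\le Cr$.*

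*Proof of Lemma 7.3.* The Kullback–Leibler divergence between two members of $\mathcal G$ is at most $k^{2a}$ times the squared Euclidean distance between their parameters. The parameters form a bounded set in dimension at most $k+k^2$. By Pinsker's inequality, there is a net with $\log|\mathcal G_0|\le Ck^2\log m$.

Fix $\gamma\in\mathcal G_0$ and $M>0$, and put $\delta=M^{-1/2}$. The function
$$f_\delta(z)=\inf_{z'}\{f(z')+L_0\delta^{\beta-1}|z-z'|\}$$
takes values in $[-1,2]$, is $L_0\delta^{\beta-1}$-Lipschitz, and satisfies $|f-f_\delta|\le L_0\delta^\beta$.

Expand $f_\delta$ in the orthonormal Hermite polynomials of the standardized principal coordinates of $\gamma$, with coefficients $c_l$, $l\in\mathbb N_0^k$. Then
$$\tfrac12\sum_lc_l^2\sum_jl_jj^a\le\sum_lc_l^2\sum_j\frac{l_j}{v_j}=\int|\nabla f_\delta|^2d\gamma\le L_0^2\delta^{2\beta-2}.$$
Keeping the indices with $\sum_jl_jj^a\le M$ therefore approximates $f$ within $CM^{-\beta/2}$ in $L^2(\gamma)$. For every $t>0$, the number $D$ of these indices satisfies
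$$\log D\le tM-\sum_{j\ge1}\log(1-e^{-tj^a})\le tM-t^{-1/a}\int_0^\infty\log(1-e^{-x^a})\,dx .$$
With $t=M^{-a/(a+1)}$ this gives $\log D\le CM^{1/(a+1)}$. Choose $M=(c\log m)^{a+1}$, with $c$ so small that $D\le m^{1/10}$. Then $M^{-\beta/2}\le Cr$.

The retained coefficient vector lies in a ball of radius $2$, which has a $1/m$-net of size at most $(1+4m)^D$. Clip the corresponding polynomials to $[-1,2]$, and let $\mathcal H$ be the union of these families over $\mathcal G_0$. Then $\log|\mathcal H|\le Cm^{1/10}\log m$. Passing from $\mathcal G_0$ to $\mathcal G$ adds at most $9/m$ to a squared error. □

Write $\iota z=\sum_jz_je_j$ and $\tau=\min(a-1,1)/30$. Let $\mathcal P_e$ be the set of populations in the model under consideration ($\mathcal P$ or $\mathcal P^+$) for which
$$\mathbb E\|X-\iota Z\|^2\le m^{-\tau}. \tag{7.1}$$

**Lemma 7.4.** *With probability at least $1-Cm^{-1/2}$, Step 1 succeeds and the true population belongs to $\mathcal P_e$.*

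*Proof of Lemma 7.4.* Each observation satisfies $T\le0<Y$ with probability at least $\pi_0n^{-1/3}$. By Chernoff's bound, Step 1 fails with probability at most $\exp(-n^{2/3}/C)$. Given success, the $2m$ pairs are independent with law $\nu$.

Let $\Gamma=\int x\otimes x\,d\nu^X$, and let $\widehat\Gamma$ be its empirical version from the first $m$ curves. Since $\nu^X\le\mu/\pi_0$, the fourth moment of $\nu^X$ is bounded. Hence $\|\widehat\Gamma-\Gamma\|_{HS}\le m^{-1/4}$ outside an event of probability $Cm^{-1/2}$. In that case $|\operatorname{tr}\Pi(\widehat\Gamma-\Gamma)|\le\sqrt k\,m^{-1/4}$ for every orthogonal projection $\Pi$ of rank $k$.

Now let $\Pi$ project onto the span of $e$. Comparison with a space containing $\mathbb EX$ and the first $k-1$ eigenvectors of the covariance gives
$$\int\|x-\Pi x\|^2d\nu^X\le Ck^{1-a}+2\sqrt k\,m^{-1/4}+1/m .$$
Put $v^2=\int\|x-\Pi x\|^2d\mu$. If $v>0$, Lemma 7.1 gives $\nu^X(\|x-\Pi x\|\le\pi_0v/4)\le1/2$. So the left side above is at least $\pi_0^2v^2/32$. Since $\mathbb E\|X-\iota Z\|^2=v^2+k^{1-a}$, (7.1) follows. □

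For $P\in\mathcal P_e$, put $w(z)=\mathbb E[s(X)|Z=z]$. We choose a version with values in $[0,1]$, and in $[s_0,1]$ under (A4). Define $A=\{w\ge1-\varepsilon-r\}$. We have
$$\nu^Z=w\gamma/\pi\le\gamma/\pi_0. \tag{7.2}$$

**Lemma 7.5.** *Every $P\in\mathcal P_e$ satisfies $\nu^Z(A)\ge\eta-r$. Moreover, there are a constant $C_1\ge1$ and a set $\mathcal C\subset\mathcal P_e$ with $|\mathcal C|\le\exp(2m^{1/8})$ such that every $P\in\mathcal P_e$ has a $P^*\in\mathcal C$ with*
$$d_V(\gamma,\gamma^*)\le2/m,\qquad d_V(\nu^Z,\nu^{*Z})\le C_1r .$$

*Proof of Lemma 7.5.* By orthogonality, (A2) (i), (7.1) and Jensen's inequality,
$$\mathbb E(s(X)-w(Z))^2+\|w-s\circ\iota\|_\gamma^2=\mathbb E(s(X)-s(\iota Z))^2\le L^2m^{-\tau\beta}.$$
Thus $\mathbb P(|s(X)-w(Z)|>r\,|\,Y>0)\le L^2m^{-\tau\beta}/(\pi_0r^2)\le r$, and the first claim follows from (A3).

By Lemma 7.3, each $P$ can be labelled with a pair $(\gamma_0,h)\in\mathcal G_0\times\mathcal H$ such that $d_V(\gamma,\gamma_0)\le1/m$ and $\|w-h\|_\gamma\le Cr$. Let $\mathcal C$ contain one population for each label that occurs. If $P$ and $P^*$ share a label, then $d_V(\gamma,\gamma^*)\le 2/m$ and $\|w\gamma-w^*\gamma^*\|_1\le Cr$. Normalizing by $\pi,\pi^*\ge\pi_0$ completes the proof. □

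There are only countably many tuples $e$, so these choices raise no measurability problem.

**Lemma 7.6.** *(i) If $P,P'\in\mathcal P_e$ and $d_V(\nu^Z,\nu'^Z)\le4C_1r$, then $|\pi-\pi'|\le C(r+\varepsilon+d_H(\gamma,\gamma'))$.*

*(ii) There is a constant $C_2$ with the following property. Among any $J+1$ members of $\mathcal P_e$ whose laws $\nu^Z$ are pairwise within $4C_1r$ in $d_V$, two satisfy $d_H(\gamma,\gamma')\le C_2(r+\varepsilon)$.*

*Proof of Lemma 7.6.* (i) By (7.2) and Lemma 7.5, $\gamma(A)\ge\pi_0\eta/2$. Also,
$$\frac{(1-\varepsilon-r)\gamma(A)}\pi\le\nu^Z(A)\le\nu'^Z(A)+Cr\le\frac{\gamma(A)+d_H(\gamma,\gamma')}{\pi'}+Cr .$$
Hence $1/\pi-1/\pi'\le C(r+\varepsilon+d_H(\gamma,\gamma'))$. Exchanging $P$ and $P'$ proves (i).

(ii) Put $\kappa=((J+1)\eta-1)/(J+1)^2>0$. Under any one of the laws $\nu^Z$, each of the $J+1$ sets $A$ has probability at least $\eta-Cr$. By Bonferroni's inequality, two members $P,P'$ satisfy $\nu^Z(A\cap A')\ge2\kappa-Cr\ge\kappa$.

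Let $R=\nu'^Z/\nu^Z$ on $\{\nu^Z>0\}$. Then $\int|R-1|\,d\nu^Z\le8C_1r$. By Markov's inequality, $|R-1|\le16C_1r/\kappa$ on a subset of $A\cap A'$ of $\nu^Z$-measure at least $\kappa/2$. By (7.2), this subset has $\gamma$-measure at least $\pi_0\kappa/2$. On it $w,w'\in[1-\varepsilon-r,1]$, and so
$$\Big|\log\frac{\gamma'}\gamma-\log\frac{\pi'}\pi\Big|=\Big|\log R+\log\frac w{w'}\Big|\le C(r+\varepsilon).$$
Lemma 7.2 (i) gives the result. □

For $g:\mathbb R^k\to[0,1]$, the population version of (3.3) is
$$M(g)=\mathbb E\big[\Phi(g(Z))-\mathbf 1_{\{Y>0\}}\Psi(g(Z),Y)\big].$$
In the next lemma and the proof that follows it, $\theta$ denotes $q_p$ or $1-F(y|\cdot)$, and $d(g)^2=\mathbb E(g(Z)-\theta(X))^2$.

**Lemma 7.7.** *For $P\in\mathcal P_e$ there is a number $M_0$ such that $d(g)^2\le C(M(g)-M_0)$ for all $g$. Moreover, some clipped member $g^*$ of $\mathcal H$ satisfies $M(g^*)-M_0\le Cr^2$.*

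*Proof of Lemma 7.7.* For the distribution function, $M(g)=d(g)^2-\mathbb E\theta(X)^2$. Both claims follow from Lemma 7.3, applied to $\theta\circ\iota$, and (7.1).

For the quantile, conditioning on $(X,\xi)$ gives $M(g)=\mathbb E\int_0^{g(Z)}(F(v|X)-p)\,dv$. Put $M_0=\mathbb E\int_0^{q_p(X)}(F(v|X)-p)\,dv$. For $v\in[0,1]$ with $v\ne q_p(x)$, the difference $F(v|x)-p$ has the sign of $v-q_p(x)$. So (A2) (ii) gives
$$M(g)-M_0=\mathbb E\int_{q_p(X)}^{g(Z)}(F(v|X)-p)\,dv\ge\tfrac12f_0\,d(g)^2 .$$

Next, $q_p$ is $\beta$-Hölder with constant $L/f_0$. Indeed, if $v=q_p(x)<q_p(x')$, then $F(v|x)\ge p$, while $F(v|x')\le p-f_0(q_p(x')-v)$.

The criterion is not quadratic where the quantile is clipped. We therefore approximate
$$\ell(x)=q_p(x)-(F(0|x)-p)_++(p-F(1|x))_+$$
in place of $q_p$. This function takes values in $[-1,2]$ and is $\beta$-Hölder with constant $L_0$. Its clipping to $[0,1]$ is $q_p$, and $|F(q_p(x)|x)-p|=|\ell(x)-q_p(x)|$.

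Let $t$ be real, with clipping $\bar t\ne q_p(x)$. Then $|t-\ell(x)|\ge|\bar t-q_p(x)|+|q_p(x)-\ell(x)|$. Hence, by (A2) (i),
$$\int_{q_p(x)}^{\bar t}(F(v|x)-p)\,dv\le|\bar t-q_p(x)|\big(|\ell(x)-q_p(x)|+L|\bar t-q_p(x)|\big)\le L(t-\ell(x))^2 .$$
The inequality is trivial if $\bar t=q_p(x)$. By Lemma 7.3 and (7.1), some $h\in\mathcal H$ has $\mathbb E(h(Z)-\ell(X))^2\le Cr^2$. Take $g^*=\bar h$. □

*Proof of Theorem 4.2.* The losses are at most $1$, so events of probability $O(m^{-1/2})$ may be discarded. By Lemma 7.4, we may condition on $e$ and assume that $P\in\mathcal P_e$.

Steps 3 and 4 involve at most $\exp(5m^{1/8})$ empirical means of functions with values in $[0,2]$. By Hoeffding's inequality, outside an event of probability $2\exp(5m^{1/8}-m^{1/2}/2)$, all of them are within $m^{-1/4}$ of their expectations. We work on this event.

*Recovery of the design.* The candidate $P^*$ of Lemma 7.5 satisfies (3.1). For any two accepted candidates, (3.1) applied to $B=\{\nu'^Z>\nu''^Z\}$ gives
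$$d_V(\nu'^Z,\nu''^Z)\le2(C_1r+m^{-1/4})\le3C_1r. \tag{7.3}$$
Thus every accepted candidate has $d_V(\nu'^Z,\nu^Z)\le4C_1r$.

In version (a), (7.3) and Lemma 7.6 (ii) show that at most $J$ candidates are retained; this part of the argument holds for every sample. By maximality, one of them satisfies $d_H(\widehat\gamma,\gamma^*)\le C_2(r+\varepsilon)$. Put $\rho=r+\varepsilon$.

In version (b), we have $s_0\gamma\le\nu^Z\le\gamma/\pi_0$, so $P^*$ also satisfies (3.2). Hence some $\widehat P$ is retained. For $D=\{\widehat\gamma>K\gamma^*\}$, the inequalities (3.2) for $\widehat P$ and $P^*$ give
$$s_0\widehat\gamma(D)\le\pi_0^{-1}\gamma^*(D)+4m^{-1/4}\le\tfrac12s_0\widehat\gamma(D)+4m^{-1/4}.$$
So $\gamma^*(D)\le\widehat\gamma(D)\le8m^{-1/4}/s_0$. Exchanging the two candidates bounds $\gamma^*\{\gamma^*>K\widehat\gamma\}$ in the same way. Therefore
$$\gamma^*\big(|\log(\widehat\gamma/\gamma^*)|>\log K\big)\le16m^{-1/4}/s_0 .$$
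Lemma 7.2 (ii) yields $d_H(\widehat\gamma,\gamma^*)\le C/\sqrt{\log n}$. Put $\rho=r+\varepsilon+(\log n)^{-1/2}$.

In both versions, the bound $d_H(\gamma,\gamma^*)\le2/\sqrt m$ and Lemma 7.6 (i) show that a retained candidate satisfies
$$d_H(\widehat\gamma,\gamma)+|\widehat\pi-\pi|\le C\rho. \tag{7.4}$$

*Estimation of the target.* Let $\widehat g$ be the minimizer for this candidate. For any function $f$ with $|f|\le2$, factorizing $\gamma-\widehat\gamma$ and using the Cauchy–Schwarz inequality gives
$$\Big|\int f\,d(\gamma-\widehat\gamma)\Big|\le2\|f\|_\gamma\,d_H(\gamma,\widehat\gamma)+2d_H(\gamma,\widehat\gamma)^2 .$$
Apply this to $f=\Phi(\widehat g)-\Phi(g^*)$. The functions $\Phi$ and $\Psi(\cdot,v)$ are $2$-Lipschitz on $[0,1]$. By (7.2), the error in $\widehat\pi$ contributes at most $C|\widehat\pi-\pi|\,\|\widehat g-g^*\|_\gamma$ to the difference of the criteria, and the empirical means contribute at most $2m^{-1/4}$. Since $\widehat M(\widehat g)\le\widehat M(g^*)$, (7.4) gives
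$$M(\widehat g)-M(g^*)\le C\big(\rho\|\widehat g-g^*\|_\gamma+\rho^2+m^{-1/4}\big).$$
Lemma 7.7 gives $d(g^*)\le Cr$, and then
$$d(\widehat g)^2\le C\big(\rho\,d(\widehat g)+\rho^2\big).$$
So $d(\widehat g)\le C\rho$. By Jensen's inequality, averaging over $\xi$ gives $\|\widehat\theta-\theta\|_\mu\le d(\widehat g)\le C\rho$. □

*Proof of Theorem 4.3.* Fix an orthonormal basis $(\phi_j)$ of $\mathcal S$ and put $z_j(x)=j^{a/2}\langle x,\phi_j\rangle$. Let $\mu_0$ be the Gaussian law under which the $z_j$ are independent standard normal. Choose $y_n<0$ with $G(y_n)\le n^{-3}$. In every population below, $Y$ is either positive or equal to $y_n$. We begin with three observations.

First, the law of one observation is the normalization of $\mathbf 1_{\{t\le y\}}\nu(dx,dy)G(dt)$ plus a measure of mass at most $n^{-3}/\pi_0$. The total mass is at least $G(0)\ge n^{-1/3}$. So if $d_V(\nu,\nu')\le Cn^{-3}$, the laws of the two $n$-samples are within $Cn^{-5/3}$ in total variation. Call such populations *close*.

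Second, suppose that $P,P'\in\mathcal P$ are close, and that $F(p|x)=p$ and $F'(p|x)\ge p+\Delta$ on a set $B$. By (A2), $q_p=p$ and $q_p'\le p-p\Delta/L$ on $B$. Using $(t-\theta)^2+(t-\theta')^2\ge(\theta-\theta')^2/2$, we get for either target and every estimator
$$\mathbf E\int_B(\widehat\theta-\theta)^2d\mu+\mathbf E'\int_B(\widehat\theta-\theta')^2d\mu'\ge C^{-1}\Delta^2(\mu\wedge\mu')(B). \tag{7.5}$$

Third, for a $1$-Lipschitz function $s:\mathcal S\to[0,1]$, define the population $P(\mu,s)$ as follows. Given $X=x$, the response is uniform on $(0,1)$ with probability $s(x)$ and equals $y_n$ otherwise. Then $F(y|x)=1-s(x)(1-y)$ on $[0,1]$, so (A2) (i) holds. If $s(x)\ge1-p$, then $|F(y|x)-p|=s(x)|y-q_p(x)|$. Otherwise $q_p(x)=0$ and $F(y|x)-p\ge(1-p)y$. So (A2) (ii) holds as well.

Finally, define $\kappa>0$ by $e^{-\kappa}=\max(\pi_0,s_0)$.

*Part (iii).* For $j\le J$, let $\mu_j$ be the translate of $\mu_0$ under which $z_j$ has mean $\delta$. Put
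$$s_j=\exp\Big(\delta\big(\min_{i\le J}z_i-z_j\big)\Big).$$
The measure $s_j\mu_j=\exp(\delta\min_{i\le J}z_i-\delta^2/2)\,\mu_0$ does not depend on $j$. Hence the populations $P(\mu_j,s_j)$ have the same $\nu$ and $\pi$. By symmetry, $\nu^X\{s_j=1\}=1/J\ge\eta$. For a small fixed $\delta>0$, each $s_j$ is $1$-Lipschitz and $\pi\ge\pi_0$, so these $J$ populations lie in $\mathcal P$.

Where $z_j$ is the strict minimum, $s_j=1>s_i$ for $i\ne j$. The $J$ targets are therefore pairwise more than $2c$ apart in $L^2(\pi\nu^X)$, for a constant $c>0$. Any list of $J-1$ functions is at distance more than $c$ from at least one of them. Under the first population, some fixed target $\theta_j$ is missed in this way with probability at least $1/J$. By closeness, it is missed with probability at least $1/(2J)$ under the $j$-th population. Since $\pi\nu^X\le\mu_j$, (iii) follows.

*Part (ii).* Let $\delta=\kappa/(8\sqrt{\log n})$, and let $\mu_\pm$ be the translates of $\mu_0$ under which $z_1$ has mean $\pm\delta$. Put
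$$s_\pm=\max\Big\{e^{-\kappa},\ \min\big\{1,\exp(-2\delta(\pm z_1-n^{-3}))\big\}\Big\}.$$
We have $\mu_+\wedge\mu_-=\min\{1,e^{-2\delta z_1}\}\mu_+$ and
$$0\le s_+-\min\{1,e^{-2\delta z_1}\}\le2\delta n^{-3}+\mathbf 1_{\{z_1>4\sqrt{\log n}\}}.$$
So $s_+\mu_+$ exceeds the symmetric measure $\mu_+\wedge\mu_-$ by a total mass of at most $2\delta n^{-3}+n^{-4}=o(n^{-3})$.

The set $\{s_+=1\}=\{z_1\le n^{-3}\}$ carries half the mass of $\mu_+\wedge\mu_-$ plus at least $n^{-3}/3$. It therefore carries at least half the mass of $s_+\mu_+$. The same holds with the signs reversed. Thus $P(\mu_\pm,s_\pm)$ belong to $\mathcal P^+$ when $\eta\le1/2$, and they are close.

On $B=\{1\le z_1\le2\}$ we have $s_-=1$ and $s_+\le1-\delta/2$. Inequality (7.5) with $\Delta=(1-p)\delta/2$ proves (ii).

*Part (i).* The populations $P(\mu_0,1)$ and $P(\mu_0,1-\varepsilon(1-e^{-\kappa}))$ lie in $\mathcal P^+$ and have the same $\nu$. So (7.5) gives the bound $C^{-1}\varepsilon^2$.

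For the term $r^2$ we use random spherical caps, in the manner of Nazarov's random polytopes [20]. Let $k_0=\lceil24\log n\rceil$, $z=(z_1,\dots,z_{k_0})$ and $\vartheta=z/|z|$. For a unit vector $u$, put $v(t)=\mu_0(\langle\vartheta,u\rangle>t)$. The cap bound $v(t)\le e^{-k_0t^2/2}$ [3, Lemma 2.2] gives $v(1/2)\le n^{-3}$.

The density of $\langle\vartheta,u\rangle$ is proportional to $(1-t^2)^{(k_0-3)/2}$. It varies by a bounded factor on $[1/2,1/2+2/k_0]$, and so $v(1/2+1/k_0)\ge v(1/2)/C$.

Let $N=\lfloor1/v(1/2)\rfloor$. For unit vectors $u_1,\dots,u_N$, define
$$B_i=\Big\{x:\ |z|\ge\tfrac12\sqrt{k_0},\ \ \langle\vartheta,u_i\rangle>\tfrac12+\tfrac1{k_0},\ \ \langle\vartheta,u_j\rangle\le\tfrac12\ \text{ for all }j\ne i\Big\}.$$
If the $u_i$ are independent and uniform on the sphere, the expectation of $\sum_i\mu_0(B_i)$ is at least
$$\tfrac12N\,v(\tfrac12+\tfrac1{k_0})\,(1-v(\tfrac12))^{N-1}\ge C^{-1}.$$
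Fix vectors for which $\sum_i\mu_0(B_i)\ge C^{-1}$, and discard the empty cells.

Put $\varrho=k_0^{-(a+1)/2}/10$. If $x\in B_i$ and $\|x-x'\|\le\varrho$, then
$$|\vartheta-\vartheta'|\le\frac{2|z-z'|}{|z|}\le4k_0^{(a-1)/2}\varrho=\frac{0.4}{k_0}.$$
The $\varrho$-neighbourhoods of the $B_i$ are thus disjoint. The $i$-th lies in $\{\langle\vartheta,u_i\rangle>1/2\}$, so it has $\mu_0$-measure at most $n^{-3}$.

For a binary vector $\omega$, take the design $\mu_0$ and set, for $y\in[0,1]$,
$$h_\omega(x)=\max_i\ \omega_i\big(\varrho^\beta-\operatorname{dist}(x,B_i)^\beta\big)_+,\qquad F_\omega(y|x)=y+h_\omega(x)\,y(1-y).$$
The function $h_\omega$ is $\beta$-Hölder with constant $1$. The conditional density lies in $[1/2,3/2]$, and $s\equiv1$. So these populations belong to $\mathcal P^+$.

Two of them that differ only in $\omega_i$ are close, and (7.5) applies on $B_i$ with $\Delta=p(1-p)\varrho^\beta$. Averaging over $\omega$ and summing over $i$, the maximal risk is at least
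$$C^{-1}\varrho^{2\beta}\sum_i\mu_0(B_i)\ge C^{-1}r^2 .$$
These populations have $Y>0$ almost surely, so the choice $T\equiv-1$ gives the same bound for untruncated data. □
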